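# A Sharp Learning Threshold for Gaussian Partial Trace Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial trace regression learns a completely positive map of Kraus rank $r$ from noisy pairs of $p\times p$ inputs and $q\times q$ outputs. We locate the number of pairs at which learning becomes possible. We take Gaussian symmetric inputs and noise, a nondegenerate target of fixed rank with whitened outputs, and dimensions $q\le p$ that grow proportionally. If the signal accounts for a fraction $\eta$ of the output variance, the critical number is $l_*=\lim pr/(q\eta)$, a constant. With more than $l_*$ pairs, a polynomial-time estimator has nonvanishing correlation with every such target. With fewer, no estimator does. This converse is proved for $r=1$ and every $\eta<1$. For $r\ge2$ it is proved once $l_*$ exceeds a constant depending only on $r$ and on an upper bound $\bar\eta<1$ for $\eta$.

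## 1. Introduction

**Partial trace regression model.** Kadri et al. (2020) extended trace regression to matrix-valued responses. They predict a $q\times q$ output from a $p\times p$ input with a completely positive map
$$\Phi(X)=\mathrm{tr}_r(KXK^\top)=\sum_{j=1}^rK_jXK_j^\top,\qquad K_j\in\mathbb M_{q\times p}.\tag{1}$$
Their distribution-free generalization bound needs at least about $pqr$ examples, one per parameter. Yet each example contains about $q^2/2$ numbers. When $q$ is comparable to $p$, a bounded number of examples could therefore suffice. We ask exactly how many noisy examples are needed before anything can be learned, and whether that many suffice for an efficient algorithm.

**Learning thresholds.** Without noise, a unitary map can be characterized from very few inputs (Reich et al., 2013). For low Kraus rank, there are recovery guarantees from scalar measurements (Kliesch et al., 2019) and query bounds for quantum channel tomography (Mele & Bittel, 2025; Chen et al., 2026). These concern other observation models and give orders of magnitude.

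Exact weak recovery thresholds have been obtained for phase retrieval (Mondelli & Montanari, 2019) and for spectral methods in multi-index models (Krzakala et al., 2026). There the response has fixed dimension and the sample size diverges. Here the response is large and the sample size is fixed. The closest analogues are the Kesten–Stigum thresholds of sparse community detection and very sparse matrix completion (Bordenave et al., 2018; 2020), with the number of examples in the role of the average degree.

**Contributions.** In the Gaussian model of Section 2, for nondegenerate white maps of fixed rank:

i) we construct a polynomial-time estimator that correlates with the target as soon as the number $l$ of examples exceeds $l_*$;

ii) we show that its relative mean squared error is at most $2l_*/l+o(1)$ when the Kraus operators have equal weights;

iii) we prove that no estimator succeeds for $l<l_*$, provided that $\eta\le\bar\eta<1$ and either $r=1$ or $l_*\ge L(r,\bar\eta)$;

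iv) for the rank-one converse, we prove a Szegő-type inequality for corners of Haar orthogonal matrices.

## 2. The Learning Threshold

### 2.1. Notations and White Maps

**Notations.** $\mathbb M_{q\times p}$ and $\mathbb S_p$ are the spaces of real $q\times p$ matrices and real symmetric $p\times p$ matrices. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of an array. $\mathrm{GOE}_p$ is the centered Gaussian law on $\mathbb S_p$ with $\mathbb EX_{ab}X_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/p$.

For square-integrable predictors $\Psi,\Psi':\mathbb S_p\to\mathbb S_q$ and a fresh input $X\sim\mathrm{GOE}_p$, put
$$(\Psi,\Psi')=\mathbb E_X\langle\Psi(X),\Psi'(X)\rangle,\qquad\|\Psi\|_2^2=(\Psi,\Psi),\qquad \mathrm{corr}(\Psi,\Psi')=\frac{(\Psi,\Psi')}{\|\Psi\|_2\|\Psi'\|_2}.$$
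The zero predictor has correlation zero.

**White maps.** Diagonalizing the Choi matrix puts any completely positive map of Kraus rank $r$ in the form
$$\Phi(X)=\sqrt{pq}\sum_{j=1}^r\sqrt{\omega_j}\,A_jXA_j^\top,\qquad\langle A_i,A_j\rangle=\delta_{ij},\qquad\omega_1\ge\dots\ge\omega_r>0.\tag{2}$$

**Definition 1** (White maps). The map (2) is *white* if
$$\sum_j\omega_jA_jA_j^\top=I_q/q.\tag{3}$$
It is *nondegenerate* if $\omega_r\ge q^{-1/2}$, and *flat* if all $\omega_j$ equal $1/r$. We denote the class of nondegenerate white maps by $\mathcal W_r$.

Condition (3) imposes $q(q+1)/2$ equations on the $pqr$ parameters. It gives $\sum_j\omega_j=1$ and $\|A_j\|^2\le1/(q\omega_j)$. Since $\mathbb E[XHX]=(\mathrm{tr}(H)I+H^\top)/p$, we have
$$\mathbb E\,\Phi(X)^2=I_q+q\sum_{i,j}\sqrt{\omega_i\omega_j}\,(A_iA_j^\top)^2 .$$
Each term of the sum, including its factor $q$, has trace norm at most $1$. So (3) says that the outputs are asymptotically whitened. For two white maps, the same computation gives
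$$(\Phi,\Phi')=q\sum_{i,j}\sqrt{\omega_i\omega_j'}\,\langle A_i,A_j'\rangle^2+O(r^2),\qquad\|\Phi\|_2^2=q+O(r^2).\tag{4}$$

### 2.2. Model

**Definition 2** (Gaussian partial trace regression). For an unknown $\Phi\in\mathcal W_r$, we observe
$$X_i\sim\mathrm{GOE}_p,\qquad Y_i=\sqrt\eta\,\Phi(X_i)+\sqrt{1-\eta}\,Z_i,\qquad i=1,\dots,l,\tag{5}$$
where $Z_i\sim\mathrm{GOE}_q$ and all the $X_i,Z_i$ are independent.

Throughout, $r$, $l$ and $\eta\in(0,1]$ are fixed, $q\le p$, and $p\to\infty$ with $q/p\to\kappa\in(0,1]$. We set
$$l_*=\frac r{\kappa\eta}.$$

### 2.3. Chebyshev Words, Learning above the Threshold

For a word $w=w_1\cdots w_k$ in the letters $1,\dots,l$, define a polynomial in $\mathbf X=(X_1,\dots,X_l)$ by
$$W_\emptyset=I,\qquad W_i=X_i,\qquad W_{ijv}=X_iW_{jv}-\delta_{ij}W_v .$$
These are the noncommutative Chebyshev polynomials of free probability (see Kusalik et al., 2007, for their role in random matrix fluctuations). With $k=\lceil\log^2p\rceil$, our estimator is
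$$\widehat\Phi(X)=\sum_{|w|=k}\mathrm{tr}\big(XW_w(\mathbf X)\big)\,W_w(\mathbf Y).\tag{6}$$
It uses neither $r$ nor $\eta$. Transposing $W_w$ reverses $w$, so $\widehat\Phi(X)$ is symmetric.

**Computation.** Let $R_i(\mathbf X)$ be the $(l+1)\times(l+1)$ block matrix that sends $(z_0,\dots,z_l)$ to the vector with $X_iz_0-z_i$ in position $0$, $z_0$ in position $i$, and zeros elsewhere. Then $W_w$ is the $(0,0)$ block of $R_{w_1}\cdots R_{w_k}$. The tensor $\sum_wW_w(\mathbf X)\otimes W_w(\mathbf Y)$, which determines (6), is therefore a block of
$$\Big(\sum_{i=1}^lR_i(\mathbf X)\otimes R_i(\mathbf Y)\Big)^k .$$
This takes at most $k$ multiplications of matrices of order $(l+1)^2pq$.

**Guarantee.** Put $\theta=l\eta\omega_1q/p$. Since $\omega_1\ge1/r$, we have $\theta\ge l/l_*-o(1)$.

**Theorem 1.** *Let $l>l_*$. Uniformly over $\Phi\in\mathcal W_r$,*
$$\mathbb E\big[\mathrm{corr}(\widehat\Phi,\Phi)_+^2\big]\ \ge\ \omega_1(1-1/\theta)^2-o(1)\ \ge\ \frac1r\Big(1-\frac{l_*}l\Big)^2-o(1).$$
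*If $\Phi$ is flat and $c=\sqrt{pq/r}\,(1-1/\theta)^2(l\theta)^{-k/2}$, then*
$$\frac{\mathbb E\|c\widehat\Phi-\Phi\|_2^2}{\|\Phi\|_2^2}\le1-\Big(1-\frac{l_*}l\Big)^2+o(1).$$

The proof computes two moments of a polynomial of polylogarithmic degree, a strategy used by Hopkins & Steurer (2017) for block models.

**Remark 1.** Projecting onto the closed convex cone of completely positive maps, restricted to $\mathbb S_p$, preserves both bounds. The estimator can thus be made completely positive.

### 2.4. Haar Integrals, Impossibility below the Threshold

The converse uses two exponential moment bounds whose leading constants must be exact.

**Lemma 2.** *Let $T$ be the top left $q\times q$ corner of a Haar matrix in $O(p)$. For fixed reals $x_1,\dots,x_K$,*
$$\log\mathbb E\exp\Big(p\sum_{k\le K}\frac{x_k}k\,\mathrm{tr}\,T^k\Big)\le\frac{pq}2\sum_{k\le K}\frac{x_k^2}k+o(pq).$$

For $q=p$ this is the classical Szegő-type bound. The point is that it improves by the factor $q/p$ for a corner.

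**Lemma 3.** *Let $V$ consist of the first $q\le N/2$ rows of a Haar matrix in $SO(N)$. For every $B\in\mathbb M_{q\times N}$,*
$$\mathbb E\,e^{\langle B,V\rangle}\le\exp\frac{\|B\|_F^2}{2(N-1)}.$$

**Theorem 4.** *For every $r\ge1$ and $\bar\eta<1$ there is a constant $L(r,\bar\eta)$, equal to $1$ when $r=1$, with the following property. If $\eta\le\bar\eta$, $l_*\ge L(r,\bar\eta)$ and $l<l_*$, then there are priors on $\mathcal W_r$ under which every estimator $\widehat\Psi$ satisfies*
$$\mathbb E\big[\mathrm{corr}(\widehat\Psi,\Phi)^2\big]\to0 .$$

The estimator may use unlimited computation and may return a nonlinear predictor. In particular, stacking layers cannot lower the threshold.

The proof follows the second moment method (Banks et al., 2018), with a form of the noise conditioning of Perry et al. (2020). With $l$ fixed, the second moment depends on the traces of all words in two candidate maps, and these must be controlled jointly. For square unitary matrices, integrals of this type appear in the study of the Hagedorn transition (Aharony et al., 2004).

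### 2.5. Application to Bilinear Layers and Partial Traces

For $r=1$, white maps are the bilinear layers $X\mapsto\sqrt{p/q}\,AXA^\top$, with $AA^\top=I$, of Huang & Van Gool (2017). Their threshold is $1/(\kappa\eta)$ for all $\kappa\in(0,1]$ and $\eta<1$. For instance, if $\kappa=1/2$ and $\eta=0.3$, six examples give asymptotically no predictive power, while seven give some in polynomial time.

For higher rank, flat maps include $\sqrt{p/(qr)}\,\mathrm{tr}_r(AXA^\top)$ for every $A\in\mathbb M_{qr\times p}$ with orthonormal rows. They also include $r^{-1/2}\sum_jO_jXO_j^\top$ for orthogonal matrices with $\langle O_i,O_j\rangle=0$ for $i\ne j$. The latter are learned to relative mean squared error $\varepsilon$ from $\lceil2r/(\eta\varepsilon)\rceil$ examples in all large dimensions.

## 3. Conclusion

In the Gaussian model with nondegenerate white targets, partial trace regression becomes possible at $pr/(q\eta)$ examples. Wherever Theorem 4 applies, the statistical and computational thresholds coincide. We have not proved the converse for $\eta=1$, or for $r\ge2$ with $l_*<L(r,\bar\eta)$. The case $l=l_*$ is also open, as is the question of whether gradient descent on (1) attains the threshold.

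## Supplementary Material

We first recall five known results.

**(R1) Concentration** (Bakry–Émery; Anderson et al., 2010, §4.4). In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$. Hence, for $N\ge8$ and $\|B\|\le1/16$, the law with density proportional to $e^{N\langle B,O\rangle}$ satisfies
$$|\mathrm{Cov}(f,f')|\le\frac8N\mathrm{Lip}(f)\mathrm{Lip}(f'),\qquad\mathbb P(f\ge\mathbb Ef+x)\le e^{-Nx^2/(16\,\mathrm{Lip}(f)^2)} .$$

**(R2) Schur functions** (Macdonald, 1995, Chapters I and VII). Write $(x)_\lambda=\prod_{(i,j)\in\lambda}(x+j-i)$. For a real polynomial $f=\sum_{k\ge1}f_kz^k$, Cauchy's identity gives $e^{\sum_af(z_a)}=\sum_\lambda c_\lambda(f)s_\lambda(z)$, with $\sum_\lambda c_\lambda(f)^2=\exp\sum_kkf_k^2$. For $T$ as in Lemma 2, $\mathbb Es_\lambda(T)=0$ unless $\lambda=2\mu$ has even rows, and
$$\mathbb Es_{2\mu}(T)=\prod_{(i,j)\in\mu}\frac{q+2j-i-1}{p+2j-i-1}.$$

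**(R3) Schur–Weyl coupling** (O'Donnell & Wright, 2016). For a probability vector $x$, give the partition $\lambda$ of $k$ the probability $f^\lambda s_\lambda(x)$, where $f^\lambda$ counts standard tableaux. If $x$ majorizes $y$, the two laws can be coupled so that the partition drawn from $x$ dominates the one drawn from $y$.

**(R4) Rearrangement** (Baernstein, 2019, Chapter 7). On the hyperbolic plane, let $f\ge0$ be integrable and let $K\ge0$ be a nonincreasing function of distance. Symmetric decreasing rearrangement of $f$ does not decrease $\iint f(z)f(z')K(z,z')$.

**(R5) The matrix ball** (see Neretin, 2002). For $p\ge2\nu$, the law $\mu$ of the $\nu\times\nu$ corner $T$ of a Haar matrix in $O(p)$ has density proportional to $\det(I-T^\top T)^{(p-2\nu-1)/2}$ on $\{\|T\|<1\}$. For $\|b\|<1$, the Möbius map
$$\phi_b(T)=b+(I-bb^\top)^{1/2}T(I+b^\top T)^{-1}(I-b^\top b)^{1/2}$$
preserves $\det(I-T^\top T)^{-\nu}dT$. It carries $\mu$ to the law $\mu_b$ with
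$$\frac{d\mu_b}{d\mu}(T)=\Big(\frac{\det(I-b^\top b)}{\det(I-b^\top T)^2}\Big)^{(p-1)/2}.$$

### A. Proof of Theorem 1

**Step 1: diagrams.** Put $\pi_j=\sqrt{\eta\omega_jq/p}\le1$, so that $\theta=l\pi_1^2$. If $M,M'\in\{X,Y\}$ come from the same example, then
$$\mathbb EM_{ab}M'_{cd}=\sum_B(B_{ac}B_{bd}+B_{ad}B_{bc}).\tag{7}$$
Here $B$ ranges over the following *strands*:

- for $XX$, the matrix $I_p/\sqrt p$;
- for $YX$, the matrices $\sqrt{\pi_j}A_j$;
- for $YY$, the matrices $\sqrt{\eta q}\,(\omega_i\omega_j)^{1/4}A_iA_j^\top$ and $\sqrt{(1-\eta)/q}\,I_q$.

They have two properties.

(a) For the $XX$ and $YY$ families, $\sum_B\mathrm{tr}(B)B=I$, by (3).

(b) After dividing the $YX$ strands by $\sqrt{\pi_1}$, every strand has operator norm at most $q^{-1/4}$, and each family satisfies $\sum_B\langle B,H\rangle^2\le\|H\|_F^2$.

The norm bound follows from $\|A_j\|^2\le1/(q\omega_j)$ and nondegeneracy. The second claim needs checking only for $YY$, where (3) gives
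$$q\sum_{i,j}\sqrt{\omega_i\omega_j}\langle A_i,HA_j\rangle^2\le\frac q2\sum_j\omega_j\big(\|HA_j\|_F^2+\|H^\top A_j\|_F^2\big)=\|H\|_F^2 .$$

Consider a trace of a product of inputs times a trace of a product of outputs. Wick's formula expands its expectation over *diagrams*. A diagram pairs the factors and chooses one of the two terms of (7) for each pair. It is a ribbon graph whose two vertices are the traces, whose edges are the pairs, and whose corners are the summed matrix indices.

To compute its value $v$, assign a strand to each edge, take the trace of the strands or their transposes along each face, multiply over faces, and sum over assignments. The diagram contributes $v$ if paired factors always come from the same example, and zero otherwise.

Call an edge *mixed* if it joins the two vertices. Let $e$ be the number of mixed edges, and let $g$ be the number of edges minus the number of faces. If $e\ge1$, then $g\ge0$, with equality exactly for planar diagrams. Put $\delta=(r^2+1)^6q^{-1/2}$. We claim that, for large $q$,
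$$\begin{aligned}v&=\textstyle\sum_j\pi_j^e&&\text{if }e\ge1,\ g=0,\\|v|&\le r\pi_1^e\delta^g&&\text{if }e\ge1,\\|v|&\le pq\,\delta^{\max(g,0)}&&\text{if }e=0.\end{aligned}\tag{8}$$

Treat each connected component separately. By (a), an edge bounding a face of degree one, a *monogon*, can be deleted without changing $v$, $e$ or $g$. Repeat this until no monogon remains. A component reduced to a bare vertex has $g=-1$ and value $p$ or $q$. In any other component the face degrees satisfy $d\ge2$ and $\sum(d-2)=2g$.

Faces of degree two link edges of the same type into chains. If $g=0$, the component is one closed chain. Its value is $\sum_j\pi_j^e$ for mixed edges, and at most $r^2+1$ in absolute value otherwise, by (b).

If $g\ge1$, there are $\frac12\sum_{d\ge3}d\le3g$ chains, all open. Factor out $\pi_1^e$ and fix the strands at both ends of each chain, in at most $(r^2+1)^{6g}$ ways. Summing over the interior of a chain gives an entry of a product of matrices $(\langle B,B'\rangle)$ or $(\langle B^\top,B'\rangle)$. These are contractions by (b). Each remaining face contributes at most $q^{-(d-2)/4}$, since strands have Frobenius norm at most one. This proves (8).

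**Step 2: admissible diagrams.** Unrolling the recursion writes $W_w$ as a sum over sets of disjoint adjacent pairs of positions. Each chosen pair $X_iX_j$ is replaced by $-\delta_{ij}I$, which by (a) is minus a monogon. By inclusion–exclusion, using $W_w$ in place of a monomial removes exactly the diagrams with a monogon at a corner inside the word. Call the remaining diagrams *admissible*.

In the sums below, each trace has at most $2k$ factors, and at most four corners lie outside words. So an admissible diagram has at most four monogons. As $\sum(d-2)=2g$, at most $6g+16$ of its corners lie in faces of degree other than two.

Specify these corners, the edge at the factor following each of them, and the edge at the first factor of each trace. This determines the diagram, because a known edge and an adjacent face of degree two determine the next edge. Hence there are at most $k^{C(g+3)}$ admissible diagrams with a given $g$. Note that $k^C\delta\to0$ and $pq\,k^C=o(\theta^k)$ for every constant $C$.

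Each position of a word occurs once in each trace. Call an edge *aligned* if it joins these two occurrences. The edges split the positions into cycles, and summing over words gives a factor $l$ per cycle. The cycles of length one are the aligned edges. With $h$ positions and $u$ aligned edges, the factor is therefore at most $l^{(h+u)/2}$.

**Step 3: first moment.** With a fresh example $(X_0,Y_0)$,
$$\sqrt\eta\,\mathbb E(\widehat\Phi,\Phi)=\sum_w\mathbb E\big[\mathrm{tr}(X_0W_w(\mathbf X))\,\mathrm{tr}(Y_0W_w(\mathbf Y))\big].$$
The factors $X_0,Y_0$ must be paired, so there is no monogon and $e\ge u+1$. A diagram contributes at most $r\pi_1l^{k/2}\theta^{u/2}\delta^g$. Those with $g\ge1$ total $o(\pi_1(l\theta)^{k/2})$.

A planar diagram without monogons is a closed chain of mixed edges, which preserves or reverses the cyclic order of the factors. Reversal gives $u\le1$ and is negligible. Preservation gives $l^k\sum_j\pi_j^{k+1}$. With $x_j=\omega_j/\omega_1$, we obtain
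$$\mathbb E(\widehat\Phi,\Phi)=\sqrt{\omega_1q/p}\;(l\theta)^{k/2}\Big(\sum_jx_j^{(k+1)/2}+o(1)\Big).\tag{9}$$

**Step 4: second moment.** We have $\mathbb E\|\widehat\Phi\|_2^2=(S_++S_-)/p$, where
$$S_+=\sum_{w,w'}\mathbb E\big[\mathrm{tr}(W_wW_{w'})(\mathbf X)\;\mathrm{tr}(W_wW_{w'})(\mathbf Y)\big]$$
and $S_-$ is the same sum with $w'$ reversed in the first trace.

Diagrams with $e=0$ total at most $pq\,k^Cl^k$. Any other diagram contributes at most $rl^k\theta^{u/2}\delta^g$, with $u\le2k$. Up to $o((l\theta)^k)$, only planar diagrams with $u\ge k+3$ remain. They have at least three aligned edges in each word.

The mixed edges of a planar diagram preserve or reverse cyclic order. In $S_-$, the aligned edges of $w$ would force preservation and those of $w'$ reversal. So $S_-$ has no such diagram. In $S_+$, the order is preserved.

By planarity, the factors between two consecutive mixed edges are paired among themselves without crossings. A nonempty arc of this kind contains a monogon, which must lie at one of the two junctions of $w$ and $w'$. The arc cannot contain both junctions, since both words carry aligned edges. It is therefore a nest of pairs centered at one junction.

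Count the mixed edges between an aligned edge of $w$ and one of $w'$. This shows that corresponding nests in the two traces have equal depths, say $a$ and $b$, and that all mixed edges are aligned. The diagram contributes
$$l^{2k-a-b}\sum_j\pi_j^{2(k-a-b)}=(l\theta)^k\theta^{-a-b}\sum_jx_j^{k-a-b}.$$
Here $a+b\le k/2$, and $x^{k-s}-x^k\le2s/k$ for $x\in[0,1]$ and $s\le k/2$. Summing over $a,b\ge0$ gives
$$\mathbb E\|\widehat\Phi\|_2^2\le\frac{(l\theta)^k}{p\,(1-1/\theta)^2}\Big(\sum_jx_j^k+o(1)\Big).\tag{10}$$

**Step 5: conclusion.** By Cauchy–Schwarz,
$$\mathbb E\big[\mathrm{corr}(\widehat\Phi,\Phi)_+^2\big]\ge\frac{(\mathbb E(\widehat\Phi,\Phi))^2}{\|\Phi\|_2^2\;\mathbb E\|\widehat\Phi\|_2^2}.$$
Insert (4), (9) and (10), and use $\sum_jx_j^{(k+1)/2}\ge\sum_jx_j^k\ge1$. This gives the first claim. For a flat map all $x_j=1$, and expanding $\mathbb E\|c\widehat\Phi-\Phi\|_2^2$ gives the second. ∎

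### B. Proof of Lemma 2

Put $g(z)=\sum_kx_kz^k/k$ and $S=\sum_kx_k^2/k$. All partitions below have at most $q$ rows. For $\alpha\ge0$, let
$$\psi(\alpha)=\log\sum_\lambda c_\lambda\big((q+\alpha)g\big)^2\frac{(q)_\lambda}{(q+\alpha)_\lambda}.$$
We first prove
$$\psi(p-q)\le pqS+O(q\log p).\tag{11}$$
By (R2), $\psi(0)$ and $\psi(1)$ are at most $(q+1)^2S$. It suffices to show that $\psi'(\alpha)\le qS+q/\alpha$ for $\alpha\ge1$. Our use of hyperbolic geometry is in the spirit of Kulikov (2022).

Let $\mathbb E_\alpha$ refer to $q$ points in the unit disc with density proportional to
$$\prod_{a<b}|z_a-z_b|^2\prod_a(1-|z_a|^2)^{\alpha-1}.$$
For integer $\alpha$, this is the truncated unitary ensemble of Życzkowski & Sommers (2000). Monomials are orthogonal for the one-point weight, and $z^m$ has squared norm $\pi\,m!/(\alpha(\alpha+1)\cdots(\alpha+m))$. The bialternant formula then shows that the $s_\lambda$ are orthogonal, with $\mathbb E_\alpha|s_\lambda|^2=(q)_\lambda/(q+\alpha)_\lambda$. Thus
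$$\psi(\alpha)=\log\mathbb E_\alpha\exp\Big(2(q+\alpha)\,\mathrm{Re}\sum_ag(z_a)\Big).$$

Let $\rho$ be the one-point intensity of the gas tilted by this exponential. It has mass $q$. With $h(z)=-\log(1-|z|^2)$,
$$\psi'(\alpha)=\int(2\,\mathrm{Re}\,g-h)\,d\rho+\mathbb E_\alpha\sum_ah(z_a).$$
Put $J=\int_0^q\log(1+u/\alpha)\,du$. Differentiating the product of the monomial norms gives
$$\mathbb E_\alpha\sum_ah(z_a)=\sum_{m=0}^{q-1}\sum_{i=0}^m\frac1{\alpha+i}\le\frac q\alpha+J .$$
With $\rho_k=\int z^kd\rho$, we also have $2\,\mathrm{Re}\int g\,d\rho\le qS+q^{-1}\sum_{k\ge1}|\rho_k|^2/k$. It remains to show that $\mathcal E(\rho)\ge J$, where
$$\mathcal E(\rho)=\int h\,d\rho-\frac1q\sum_{k\ge1}\frac{|\rho_k|^2}k=\frac1{2q}\iint\log\frac{|1-z\bar z'|^2}{(1-|z|^2)(1-|z'|^2)}\,d\rho(z)\,d\rho(z').$$

The tilted gas is determinantal. Its kernel projects onto the span of the holomorphic functions $z^me^{(q+\alpha)g}$, $m<q$. The Bergman space with weight $\frac\alpha\pi(1-|z|^2)^{\alpha-1}$ has kernel $(1-z\bar z')^{-\alpha-1}$. Bessel's inequality therefore gives $\rho\le\alpha\sigma$, where $d\sigma=d^2z/(\pi(1-|z|^2)^2)$ is hyperbolic area.

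The kernel of $\mathcal E$ is a nonnegative increasing function of hyperbolic distance. Apply (R4) to the positive part of a large constant minus this kernel, and let the constant grow. We get $\mathcal E(\rho)\ge\mathcal E(\rho^\#)$, where $\rho^\#\le\alpha\sigma$ is radial with mass $q$.

The moments of $\rho^\#$ vanish, so $\mathcal E(\rho^\#)=\int h\,d\rho^\#$. This is smallest when $\rho^\#$ equals $\alpha\sigma$ on a centered disc. On the boundary of the centered disc of $\alpha\sigma$-mass $u$, we have $h=\log(1+u/\alpha)$. The minimum is thus $J$, which proves (11).

We now return to the real matrix $T$. The ratio $(q+c)/(p+c)$ is nondecreasing in $c$, so (R2) gives $(\mathbb Es_\lambda(T))^2\le(q)_\lambda/(p)_\lambda$. Fix $\beta<1$ and put $\tilde g(z)=g(z/\beta)$. Then $c_\lambda(pg)=\beta^{|\lambda|}c_\lambda(p\tilde g)$, and Cauchy–Schwarz gives
$$\mathbb Ee^{p\,\mathrm{tr}\,g(T)}\le\Big(\sum_\lambda\beta^{2|\lambda|}\Big)^{1/2}\Big(\sum_\lambda c_\lambda(p\tilde g)^2\frac{(q)_\lambda}{(p)_\lambda}\Big)^{1/2}.$$
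The first factor is bounded in terms of $\beta$. Apply (11) to $\tilde g$, let $p\to\infty$, and then let $\beta\to1$. ∎

### C. Proof of Lemma 3

Put $\nu=\lfloor N/2\rfloor$. Let $U$ be Haar in $U(\nu)$, and let $D\neq0$ be a complex $\nu\times\nu$ matrix. Expand $(\mathrm{tr}\,DU)^k=\sum_\lambda f^\lambda s_\lambda(DU)$. Schur orthogonality and the identity $s_\lambda(I_\nu)=f^\lambda(\nu)_\lambda/k!$ give
$$\mathbb E|\mathrm{tr}\,DU|^{2k}=k!\,\|D\|_F^{2k}\sum_\lambda\frac{f^\lambda s_\lambda(x)}{(\nu)_\lambda},$$
where $x$ is the spectrum of $DD^*/\|D\|_F^2$.

The product $(\nu)_\lambda$ increases in dominance order. By (R3), the sum is largest for uniform $x$. Since $\mathbb E|\mathrm{tr}\,U|^{2k}\le\sum_\lambda(f^\lambda)^2=k!$, we get $\mathbb E|\mathrm{tr}\,DU|^{2k}\le k!(\|D\|_F^2/\nu)^k$. Different powers of $\mathrm{tr}\,DU$ are orthogonal, so
$$\mathbb Ee^{\mathrm{Re}\,\mathrm{tr}\,DU}=\mathbb E\big|e^{\mathrm{tr}(DU)/2}\big|^2\le e^{\|D\|_F^2/(4\nu)}.$$

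Embed $U$ in $SO(N)$ as $\tilde U=\begin{pmatrix}\mathrm{Re}\,U&-\mathrm{Im}\,U\\\mathrm{Im}\,U&\mathrm{Re}\,U\end{pmatrix}$, adding a diagonal entry $1$ if $N$ is odd. For an independent Haar matrix $O$, the first $q\le\nu$ rows of $\tilde UO$ have the law of $V$. Given $O$, we have $\langle B,V\rangle=\mathrm{Re}\,\mathrm{tr}\,DU$ for some $D$ with $\|D\|_F\le\|B\|_F$. Finally, $4\nu\ge2(N-1)$. ∎

### D. Proof of Theorem 4

Put $N=pr$, $n=pqr/2$ and $\vartheta=l/l_*<1$. Then $l\eta q^2/2=(\vartheta+o(1))n$. We prove the conclusion in three cases:

- $r=1$;
- $r\ge2$ and $\eta\le\eta_0(r)$;
- $r\ge2$ and $\kappa\le\kappa_0(r,\bar\eta)$.

For $r\ge2$, the theorem follows with $L=r/(\eta_0\kappa_0)$.

#### D.1. Reduction to a second moment

**Priors.** Let $V=[V_1\cdots V_r]\in\mathbb M_{q\times N}$ have orthonormal rows and linearly independent $q\times p$ blocks. Mix the blocks by an $r\times r$ orthogonal matrix so that they become mutually orthogonal, and write them as $\sqrt{q\omega_j}A_j$. Then (2) defines a white map $\Phi_V$. We use two priors.

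- **P1**, for $qr\le p$. The matrices $\sqrt r\,V_j$ are consecutive blocks of $q$ rows of a Haar matrix in $O(p)$. The map $\Phi_V$ is flat.
- **P2**, for $r\ge2$. The matrix $V$ consists of the first $q$ rows of a Haar matrix in $SO(N)$, conditioned on $\max_{i,j}|\langle V_i,V_j\rangle/q-\delta_{ij}/r|\le q^{-1/2}$. By (R1), this event has probability tending to one.

In both cases $\omega_j\to1/r$, so $\Phi_V\in\mathcal W_r$ for large $p$.

**Overlap.** For two candidates $V,V'$, put
$$m_{ij}=\sqrt r\,\langle V_i,V_j'\rangle/q,\qquad t=|m|^2\le r.$$
By (4), $\mathrm{corr}(\Phi_V,\Phi_{V'})=t+o(1)$.

Let $\mathbb P$ be the law under which $V$ generates the data and $V'$ is drawn from the posterior. Put $\varphi=\Phi_V/\|\Phi_V\|_2$. For any estimator, Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{corr}(\widehat\Psi,\Phi_V)^2\le\mathbb E\big\|\mathbb E[\varphi\otimes\varphi\mid\text{data}]\big\|_{\mathrm{HS}}\le\big(\mathbb E\,\mathrm{corr}(\Phi_V,\Phi_{V'})^2\big)^{1/2}.$$
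It thus suffices to show that $\mathbb P(t\ge t_0)\to0$ for each $t_0>0$.

**Likelihoods.** Let $C_{ij}=V_iV_j^\top-\delta_{ij}I_q/r$. Regard $V_i$, $V_i^\top$ and $C_{ij}$ as operators on $\mathbb R^p\oplus\mathbb R^q$, and call them *letters* of degrees $1$, $1$ and $2$. Each has norm at most one.

Write the covariance operator of $(\sqrt{p/2}\,X,\sqrt{q/2}\,Y)$ on $\mathbb S_p\oplus\mathbb S_q$ as $I+M_V$. The input block of $M_V$ is zero. When the $V_i$ are mutually orthogonal, (7) shows that its cross block and output block are
$$H\mapsto\sqrt\eta\sum_i\frac{V_iHV_i^\top}{\sqrt{\omega_i}},\qquad H\mapsto\eta\sum_{i,j}\frac{\tilde C_{ij}H\tilde C_{ij}^\top}{\sqrt{\omega_i\omega_j}},$$
where $\tilde C_{ij}=V_iV_j^\top-\delta_{ij}\omega_iI$. The second formula uses $\sum_iV_iV_i^\top=I$ and $\sum_i\omega_i=1$.

Hence $M_V$ has rank $O(q^2)$ and is within $o(1)$, in operator norm, of
$$H\mapsto\sum_{\text{letters }B}(\eta r)^{\deg(B)/2}BHB^\top .$$
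This last operator is unchanged by mixing the blocks. Under P1, all $C_{ij}$ vanish and $\|M_V\|=\sqrt\eta<1$. Under P2, $\|M_V\|\le C(r)\sqrt\eta$, and we take $\eta_0$ small enough that this is at most $1/2$.

Let $Q$ be the law of the data for $\eta=0$, and let $\Lambda_V$ be the likelihood ratio with respect to $Q$. Gaussian integration gives
$$G(V,V'):=\log\mathbb E_Q\Lambda_V\Lambda_{V'}=-\frac l2\log\det(I-M_VM_{V'})=\frac l2\sum_{k\ge1}\frac{\mathrm{Tr}(M_VM_{V'})^k}k .$$
After division by $n$, the series converges uniformly. The map $H\mapsto BHB^\top$ on symmetric matrices has trace $\frac12((\mathrm{tr}B)^2+\mathrm{tr}B^2)$, and here $\mathrm{tr}B^2=O(q)$. Therefore
$$G\le\frac{lq^2}4\sum_w\frac{(\eta r)^{d(w)/2}}{k(w)}\,m_w^2+o(n),\qquad m_w=\frac1q\mathrm{tr}(B_1B_1'\cdots B_kB_k').\tag{12}$$
The sum is over words $w$ of length $2k(w)$ and total degree $d(w)$ that alternate between letters of $V$ and letters of $V'$.

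**Gain and cost.** Let $\Lambda$ be the prior average of $\Lambda_V$, and let $\mathbb P^\otimes,\mathbb E^\otimes$ refer to independent draws of $V,V'$ from the prior. The density of $\mathbb P$ with respect to $\mathbb P^\otimes\times Q$ is $\Lambda_V\Lambda_{V'}/\Lambda$. Also $\mathbb P(\Lambda<e^{-\sqrt n})\le e^{-\sqrt n}$. So for any set $\mathcal C$ of pairs,
$$\mathbb P(\mathcal C)\le o(1)+\mathbb E^\otimes\big[e^{G+o(n)}\mathbf 1_{\mathcal C}\big].\tag{13}$$

Let $\zeta(V,V')$ be a bounded statistic of fixed dimension that includes $m$. Say that a value $z$ *costs* at least $I$ if
$$\lim_{\varepsilon\to0}\limsup_{p\to\infty}\frac1n\log\mathbb P^\otimes(|\zeta-z|\le\varepsilon)\le-I .$$
Say that it *gains* at most $\Gamma$ if, in the same limits, the exponent in (13) divided by $n$ is at most $\Gamma$ on this event. If gain is less than cost at every $z$ with $t\ge t_0$, a finite cover gives $\mathbb P(t\ge t_0)\to0$.

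We also need the following standard form of asymptotic freeness.

**Lemma 5.** *Let $D_1,\dots,D_j$, $j\ge1$, be deterministic matrices of order $p+q$ with bounded norms. Suppose each is supported on one of the four blocks and has trace $o(q)$. Conjugate every second one by the same Haar element of $SO(p)\times SO(q)$, and let $P$ be their product. Then $\mathrm{tr}P/q\to0$ in $L^2$.*

*Proof.* By (R1), $\mathrm{Var}(\mathrm{tr}P)=O(1)$. We bound the mean by induction on $j$, the case $j=1$ being given. For odd $j\ge3$, merge the last and first factors and subtract a multiple of a block identity. This leaves two shorter products of the same kind.

For even $j$, we may assume that $P$ ends with a conjugated factor and is supported on a diagonal block of order $\nu\in\{p,q\}$. Let $\xi$ range over an orthonormal basis of $\mathfrak{so}(\nu)$. Invariance gives $\sum_\xi\mathbb E\,\partial_\xi\mathrm{tr}(\xi^\top P)=0$. Moreover,
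$$\sum_\xi\mathrm{tr}(\xi^\top P_1\xi P_2)=\tfrac12\big(\mathrm{tr}P_1\,\mathrm{tr}P_2-\mathrm{tr}P_1^\top P_2\big).$$
Hence $(\nu-1)\mathbb E\,\mathrm{tr}P=\sum\pm\mathbb E[\mathrm{tr}P_1\,\mathrm{tr}P_2]+O(q)$, summed over the splittings $P=P_1P_2$ into shorter products supported on that block. By induction this is $o(q^2)$. ∎

#### D.2. Rank one

Use P1. The matrix $T=VV'^\top$ is distributed as in Lemma 2. With $m_k=\mathrm{tr}T^k/q$, we have $t=m_1^2$, and (12) reads
$$G/n\le\vartheta\sum_{k\ge1}\eta^{k-1}m_k^2/k+o(1).$$
Take $\zeta=(m_1,\dots,m_K)$. By Markov's inequality and Lemma 2 with $x=z$, the value $z$ costs at least $I=\sum_{k\le K}z_k^2/k$. It gains at most $\vartheta I+\eta^K/(1-\eta)$. When $t\ge t_0$ we have $I\ge t_0$, so gain is less than cost for large $K$.

#### D.3. Any rank, small $\eta$

Use P2. In this subsection, constants depend only on $r$.

There are at most $C^d$ words of degree $d$. Each $m_w$ is bounded by one and is $d/\sqrt q$-Lipschitz in $V'$. Choose $\gamma>0$ with $\sum_w\gamma^{2d(w)}d(w)^4\le1$, and set
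$$F=(\gamma^{d(w)}m_w)_{d(w)\ge4}.$$
Then $|F|\le1$, and $|F|$ is $q^{-1/2}$-Lipschitz. Words of odd degree have trace zero, and words of degree two give the overlap. For $\eta r\le\gamma^4$, (12) therefore yields
$$G/n\le\vartheta\,(t+C\eta|F|^2)+o(1).$$
Take $\zeta=(m,|F|)$ and fix a value $(a,y)$, with $t=|a|^2$.

**Improving the gain.** For $s\in[0,1]$, let $M_V^s$, $\Lambda_V^s$ and $G_s$ correspond to the signal level $s^2\eta$. We have $\|M_V-M_V^s\|_{\mathrm{HS}}^2\le C\eta(1-s)^2q^2$, and both covariances have spectrum in $[1/2,3/2]$.

For data generated by $V$, the Gaussian quadratic expression $\log(\Lambda_V/\Lambda_V^s)$ thus has mean at most $C_1\vartheta(1-s)^2n$ and variance $O(n)$. The same holds for $V'$, since $(V',\text{data})$ and $(V,\text{data})$ have the same law. Discarding events of probability $o(1)$, we may replace $G$ in (13) by $G_s+2C_1\vartheta(1-s)^2n$.

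Take $s=1-c_1t$ with $c_1=\min(1/r,1/(4C_1))$. The gain at $(a,y)$ is then at most
$$\vartheta\,\big(t-c_1t^2/2+C\eta y^2\big).\tag{14}$$

**The cost.** We show that $(a,y)$ costs at least
$$t+c_2(y-C_2t)_+^2 .\tag{15}$$
Fix $V$ in the support of the prior, and drop the conditioning on $V'$, at the price of a factor two. Let $B$ have blocks $B_j=\sqrt r\sum_ia_{ij}V_i$, and put
$$g=N\langle B,V'\rangle=2n\langle a,m\rangle .$$
Then $\|B\|\le\sqrt{rt}$ and $\|B\|_F^2=q(t+o(1))$. Lemma 3 applies because $2q\le N$, and gives $\mathbb Ee^g\le e^{nt+o(n)}$.

Let $\mathbb E_u$ refer to Haar measure on $SO(N)$ tilted by $e^{ug}$. Changing measure shows that the cost of $(a,y)$ is at least $t$ plus its cost under $\mathbb E_1$. If $\sqrt{rt}>1/16$, this proves (15) for $C_2\ge256r$, since $y\le1$.

Otherwise (R1) applies for all $u\in[0,1]$. We claim that each word of degree $d\ge4$ satisfies, uniformly in $V$,
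$$|\mathbb E_1m_w|\le Cd^2t+o(1).\tag{16}$$
The variances of the $m_w$ tend to zero, so (16) and dominated convergence give $\mathbb E_1|F|\le Ct+o(1)$. Concentration of $|F|$ then gives (15).

To prove (16), we integrate by parts, as is usual for such matrix integrals (Collins et al., 2009). Put $\lambda=(N-1)/2$, so that $\Delta g=-\lambda g$. With $f=m_w$ and $h=\nabla f\cdot\nabla g/\lambda$,
$$\frac d{du}\mathbb E_uf=\mathrm{Cov}_u(f,g)=\mathbb E_uh+\frac u\lambda\mathrm{Cov}_u(f,|\nabla g|^2).$$
The gradient of $g$ moves $V'$ in the direction $\frac N2(B-V'B^\top V')$, and $|\nabla g|^2=\frac{N^2}2(\|B\|_F^2-\mathrm{tr}[(BV'^\top)^2])$. Hence
$$\mathrm{Lip}(g)\le CN\sqrt{tq},\qquad\mathrm{Lip}(|\nabla g|^2)\le CN^2t\sqrt q,\qquad\mathrm{Lip}(h)\le Cd^2\sqrt{t/q}.$$
By (R1), both $\mathrm{Cov}_u(f,|\nabla g|^2)/\lambda$ and $\frac d{du}\mathbb E_uh=\mathrm{Cov}_u(h,g)$ are $O(d^2t)$. Therefore
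$$\mathbb E_1f=\mathbb E_0f+\mathrm{Cov}_0(f,g)+O(d^2t).$$

The law of the primed letters is invariant under conjugation by $SO(p)\times SO(q)$, and their traces are $o(q)$ with high probability. Lemma 5 gives $\mathbb E_0f=o(1)$.

For the covariance, use the rotations $V'\mapsto e^\xi V'$ with $\xi\in\mathfrak{so}(q)$. Their Laplacian multiplies $g$ by $-(q-1)/2$, so
$$\mathrm{Cov}_0(f,g)=\frac2{q-1}\sum_\xi\mathbb E_0[\partial_\xi f\,\partial_\xi g].$$
This is a combination of terms $\mathbb E_0\mathrm{tr}(PR)/q$, with coefficients that stay bounded as $p\to\infty$. Here $P$ is a cyclic rotation of $w$, and $R$ is $V_iV_j'^\top$ or its transpose.

If $PR$ alternates, Lemma 5 applies directly. Otherwise, merge the two letters of $R$ with the two end letters of $P$, and center the merged factors by subtracting multiples of block identities. If $P$ has at least four letters, every resulting product is nonempty and alternating. If $P$ has two letters, both are of type $C_{ij}$, so the merged factors are off-diagonal and already centered. In all cases Lemma 5 gives $o(1)$. This proves (16).

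**Comparison.** We have $y^2\le2(y-C_2t)_+^2+2C_2^2t^2$. For $\eta\le\eta_0(r)$, the gain (14) is thus at most $\vartheta$ times the cost (15). The cost is positive when $t>0$, which settles this case.

#### D.4. Any rank, small $\kappa$

Use P1. In this subsection, constants depend only on $r$ and $\bar\eta$.

The block matrix $T$ with blocks $T_{ij}=rV_iV_j'^\top$ has the law $\mu$ of (R5), with $\nu=qr$. Define the arrays and scalars
$$F_k=\Big(\frac{r^{-k/2}}q\,\mathrm{tr}(T_{i_1j_1}\cdots T_{i_kj_k})\Big)_{i_1,j_1,\dots,i_k,j_k},\qquad x_k=\frac{\mathrm{tr}[(T^\top T)^k]}{qr}.$$
Then $F_1=m$, and (12) gives
$$G/n\le\vartheta\,\Sigma+o(1),\qquad\Sigma=\sum_{k\ge1}\bar\eta^{\,k-1}|F_k|^2/k .$$

We first show that $|F_k|^2\le x_k$. Let $\iota H=I_r\otimes H/\sqrt r$, an isometry. Then $q^2|F_k|^2=\mathrm{Tr}(\iota^*(T\otimes T)\iota)^k$. Polar decomposition and Hölder's inequality bound this by the geometric mean of the same expression for $(T^\top T)^{1/2}$ and for $(TT^\top)^{1/2}$. For $T\succeq0$, Jensen's trace inequality bounds it by
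$$\mathrm{Tr}\,\iota^*(T^k\otimes T^k)\iota=\frac1r\sum_{i,j}\big(\mathrm{tr}\,(T^k)_{ij}\big)^2\le q^2x_k .$$

We split according to whether $x_1\le\delta$, for a small constant $\delta$.

**The region $x_1\le\delta$.** Assume $r\kappa\le\delta$. Take
$$\zeta=\Big(m,\ \sup_{k\ge2}\frac{|F_k-m^{\otimes k}|}k\Big),$$
and fix a value $(a,y)$ with $t=|a|^2\le\delta$. Put $b=\sqrt r\,a\otimes I_q$.

The quantity $q^{-1}\mathrm{tr}[(b^\top T)^k]$ is a linear functional of $F_k$ with norm $(r\sqrt t)^k$. At $F_k=a^{\otimes k}$ it equals $\mathrm{tr}[(ra^\top a)^k]$. Expand the logarithm of the density in (R5). Near $(a,y)$, up to errors that vanish in the definition of cost,
$$\frac1n\log\frac{d\mu_b}{d\mu}\ge-\frac1r\log\det(I-ra^\top a)-Cty\ge-\log(1-t)-Cty .$$
The last step is Jensen's inequality.

Next we bound the probability of this neighborhood under $\mu_b$. The blocks of $\phi_b(T)-b$ are norm-convergent series of nonempty products of the $T_{ij}$. By Lemma 5, $F_k\to a^{\otimes k}$ in probability under $\mu_b$. Also $x_1\le C\delta$ with high probability under $\mu_b$, since $x_1\to r\kappa$ under $\mu$.

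On the convex set $\{\|T\|\le1,\ x_1\le C\delta\}$, the map $F_k$ is $Ck\sqrt{\delta/q}$-Lipschitz for $k\ge2$. Indeed, $\sum_{i,j}T_{ij}T_{ij}^\top\preceq rI$, so the squared Frobenius norms of all products of $k-1$ blocks sum to at most $r^{k-1}qx_1$. Cauchy–Schwarz then gives $|dF_k|\le k\sqrt{x_1/(qr)}\,\|dT\|_F$.

Extend $\sup_{k\ge2}|F_k-a^{\otimes k}|/k$ from this set to a function with the same Lipschitz constant. Compose it with the $C$-Lipschitz map $\phi_b$, and apply (R1) on $SO(p)$. Within the region $x_1\le\delta$, the value $y$ then costs at least $cy^2/\delta$ under $\mu_b$. Under $\mu$, the value $(a,y)$ therefore costs at least
$$I=-\log(1-t)-Cty+cy^2/\delta .$$

On the other hand, $|F_k|\le t^{k/2}+ky$ for $k\ge2$. So the gain is at most $\vartheta\Gamma$, where
$$\Gamma=t+\bar\eta\sum_{k\ge2}\frac{t^k}k+C(ty+y^2).$$
Fix $\delta=\delta(r,\bar\eta)$ small enough that
$$I-\Gamma\ge\tfrac12(1-\bar\eta)t^2-Cty+(c/\delta-C)y^2\ge0 .$$
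Since $\vartheta<1$, gain is less than cost whenever $t>0$.

**The region $x_1>\delta$.** Put $\beta=(p-2qr-1)/2$ and let $0<\varepsilon<(1-\bar\eta)/2$. The inequality $(1-u)^\varepsilon\le1-\varepsilon u$ and the substitution $T\mapsto\sqrt\varepsilon\,T$ give
$$\mathbb E^\otimes\det(I-T^\top T)^{-(1-\varepsilon)\beta}=\frac{\int\det(I-T^\top T)^{\varepsilon\beta}\,dT}{\int\det(I-T^\top T)^\beta\,dT}\le\varepsilon^{-(qr)^2/2}.$$
If $2r\kappa<\varepsilon$, then for large $p$ the integrand on the left is at least $\exp\big((1-2\varepsilon)n\sum_kx_k/k\big)$. We also have $\Sigma\le x_1+\bar\eta\sum_{k\ge2}x_k/k$ and $x_2\ge x_1^2$. Hence
$$\frac1n\log\mathbb E^\otimes\big[e^G\mathbf 1_{x_1>\delta}\big]\le r\kappa\log\frac1\varepsilon+2\varepsilon-\frac{(1-\bar\eta-2\varepsilon)\,\delta^2}2+o(1).$$
Choose first $\varepsilon$ and then $\kappa_0$ so that the right side is negative for $\kappa\le\kappa_0$. By (13), $\mathbb P(x_1>\delta)\to0$. This settles the third case and proves Theorem 4. ∎
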